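# Parallel Variable Distribution on Arbitrary Schedules: The Minimax Error for Convex Programs up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variables of a differentiable convex program with block separable constraints are divided among $p$ processors. Each processor can minimize over its own block together with a bounded number of directions in the others. Information passes between processors according to an arbitrary finite schedule, and the objective is restricted only by a matrix $K$ of Lipschitz constants between different blocks. When block dimensions are unrestricted and local work is not charged, the best worst-case error of any deterministic or randomized method started within distance $R$ of a solution is shown to lie between $\Gamma R^2/50$ and $120\,\Gamma R^2$. Here $\Gamma$ is the value of an explicit convex program built from $K$ and the schedule. The upper bound is attained with polynomially many subproblems when the schedule is known in advance. A self-timed version needs no such knowledge and loses a factor proportional to the maximum degree of the coupling graph. Applications are given to Jacobi and Gauss–Seidel sweeps, link delays, and slow processors whose identity changes over time.

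## 1 Introduction

Our subject is the convex program

$$\min_{x\in X} f(x),\qquad X=X_1\times\dots\times X_p, \tag{1.1}$$

where each $X_l\subseteq\mathbb R^{n_l}$ is nonempty, closed and convex, and $f$ is convex and continuously differentiable. Processor $l$ is in charge of the block $x_l$.

In the parallel variable distribution (PVD) method of Ferris and Mangasarian [9], each processor minimizes over its own block and along one "forget-me-not" direction in every other block. All processors then wait while their results are combined. Having observed low parallel efficiency in some runs, Ferris and Mangasarian suggested letting each processor work with whatever points have reached it. We ask how much any method of this kind can achieve for a given pattern of computation and communication.

The interaction between blocks is described by a symmetric nonnegative matrix $K$ with zero diagonal. For $l\ne m$ we require

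$$\|\nabla_l f(x)-\nabla_l f(x')\|\le K_{lm}\|x_m-x'_m\|\quad\text{if }x,x'\in X\text{ differ only in block }m. \tag{1.2}$$

No bound is placed on the curvature within a block. Processors with $K_{lm}>0$ are *neighbors*. We assume that every processor has a neighbor, since an isolated block can be solved by itself.

**Definition 1.1** ***Schedule:*** *A schedule is a finite set of events with a strict partial order $\prec$. Each event belongs to one processor, and the events of each processor form a nonempty chain. The relation $e\prec e'$ means that everything computed at $e$ is available at $e'$.*

This is Lamport's description of a distributed computation [12]. It allows unequal and varying delays, one-way links, relaying and outages.

**Definition 1.2** ***Distributed method:*** *At each of its events, processor $l$ may pose subproblems*

$$\min\ \{f(x)+\psi(x)\mid x\in X,\ x_m\in S_m\text{ for }m\ne l\}. \tag{1.3}$$

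*It chooses the subspaces $S_m$ and the closed proper convex function $\psi$ so that the minimum is finite and attained. It receives the solution $x$ of least norm, together with $f(x)$ and $\nabla_l f(x)$. The size of the subproblem is $1+\sum_m\dim S_m$.*

*A distributed method is a measurable, possibly randomized rule that chooses each subproblem from the answers available at that point, and finally outputs a point of $X$ using all answers. It knows $K$, the schedule, $X$, a starting point $x^0\in X$ and a radius $R$, but has no other access to $f$. The total size of its subproblems must have a bound independent of the answers and of $n_1,\dots,n_p$.*

Problem (1.3) includes the parallel subproblems and the affine hull search of [9], as well as proximal steps and evaluations of $\nabla_l f$. Messages are unrestricted. The essential restriction is that a processor can explore only boundedly many directions outside its own block.

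The *minimax error* $\mathcal E$ is the infimum, over distributed methods, of the worst expected value of $f(\text{output})-\min_X f$. The worst case is over all problems (1.1), in all dimensions, that satisfy (1.2) and have a solution within distance $R$ of $x^0$.

To describe $\mathcal E$, append to the events of each processor a *terminal node*, which precedes no event. Events and terminal nodes are called *nodes*, and $e^+$ is the node following the event $e$ on the same processor. Let $u$ be a node of $m$ and $v$ a node of a neighbor $l$. We draw an *arc* $u\to v$ if $u$ precedes none of the events of $l$ before $v$. Thus, for an event $e$ of $l$,

$$u\not\prec e\ \Longrightarrow\ u\to e^+,\qquad\qquad u\to v\text{ and }u\prec e\ \Longrightarrow\ v\preceq e. \tag{1.4}$$

**Definition 1.3** ***Load of a schedule:*** *Let $L=\lceil\log_2 2p\rceil$. A clock is a real function $\varphi$ on the nodes that is $0$ at the first event of each processor and $1$ at each terminal node. Consider a clock and numbers $a^k(v,m),b^k(v,m)\ge0$, one pair for each node $v$, each neighbor $m$ of its owner and each integer $|k|\le L$, such that*

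$$\varphi(v)-\varphi(u)\le a^k(u,l)+b^k(v,m) \tag{1.5}$$

*for every $k$ and every arc from a node $u$ of $m$ to a node $v$ of $l$. For a node $v$ of $l$ put*

$$\operatorname{load}(v)=\sum_m K_{lm}\sum_k\left(2^{-k}a^k(v,m)^2+2^k\,b^k(v,m)^2\right). \tag{1.6}$$

*The load $\Gamma$ of the schedule is the minimum of $\max_v\operatorname{load}(v)$ over all such $(\varphi,a,b)$.*

This is a convex program of polynomial size. Truncating all variables to $[0,1]$ preserves (1.5) and raises no load, so the minimum is attained in that box.

One may read $\varphi(v)$ as the fraction of the computation completed before $v$. A positive left side in (1.5) means that $l$ has run ahead of its information about $m$. The gap is bridged by a forecast from the sender, of range $a$, or by a later correction at the receiver, of range $b$. The level $k$ sets the relative price of the two.

**Theorem 1.4** ***Minimax error:*** *For every $p$, every matrix $K$ as above and every schedule,*

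$$\frac{\Gamma R^2}{50}\le\mathcal E\le120\,\Gamma R^2 .$$

Extensions of PVD such as [10, 14] retain the synchronization step. Asynchronous iterations have a classical convergence theory [4, 5], and accelerated versions are known under a uniform bound on the delay [8, 11]. Tight bounds are known for synchronous rounds with free local work [1] and for a single constant delay [2].

Three lines of work are closest to ours. Woodworth et al. [18] allow an arbitrary dependency graph, but every node queries all variables, and their lower bounds depend on the depth and size of the graph. Even, Hendrikx and Massoulié [7] use pairwise constants like (1.2) to obtain linear rates from fixed bounds on each link delay; see [16] for stochastic problems with fixed link times. Zhang and Jaillet [19] treat periodic updates at different rates, using mixtures of proximal terms of different ages. To our knowledge, no earlier result determines the error for every coupling matrix and every schedule up to a constant independent of both.

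Section 2 proves the upper bound and Section 3 the lower bound. Section 4 evaluates $\Gamma$ in several cases and gives the self-timed method. Section 5 lists what remains open, and two lemmas are proved in the Appendix.

Norms are Euclidean, $P_{X_l}$ is the projection onto $X_l$, and $\rho(H)$ is the spectral radius of a matrix $H$. As in [9], $\bar l$ denotes the blocks other than $l$. The symbols $O(\cdot)$ and $\asymp$ hide only absolute constants.

## 2 PVD with Forecasts and Corrections

In our algorithm the other blocks move along forecasts supplied by their owners. The algorithm uses accelerated averaging [13] in the form analyzed in [6], and the idea of feeding errors back once they are known [15]. The new element is a reserve of proximal weight, which each processor lends to its links as the schedule requires. We first turn a solution of (1.5) into a plan of iterations.

**Definition 2.1** ***Timetable:*** *A timetable of weight $W$ consists of a grid $0=t_0<\dots<t_N=1$, events $e_l(1)\preceq\dots\preceq e_l(N)$ of each processor $l$, integer levels $k_-\le k\le k_+$, and numbers $A^k_{ml}(i),B^k_{ml}(i)\ge0$ for each ordered pair of neighbors and $1\le i\le N$, such that:*

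*(i) If $r\le s$ and $e_m(r)\not\prec e_l(s)$, then $t_s-t_{r-1}\le A^k_{ml}(r)+B^k_{ml}(s)$ for all $k$.*

*(ii) $A^{k_-}=0$, $B^{k_+}=0$, and $B^k$ is nonincreasing in $k$.*

*(iii) $\sum_m K_{lm}\sum_k\left(2^{-k}A^k_{lm}(r)^2+2^kB^k_{ml}(s)^2\right)\le W$ for all $l,r,s$.*

**Lemma 2.2** *Every schedule has a timetable of weight $6\Gamma$ with $2L+3$ levels and with $N$ at most the number of events.*

**Proof** Take an optimal $(\varphi,a,b)$ with values in $[0,1]$, and let the $t_i$ be the distinct values of $\varphi$. Let $e_l(i)$ be the first event $e$ of $l$ with $\varphi(e^+)\ge t_i$. Then $\varphi(e_l(i))\le t_{i-1}$.

Level $k=0$ of (1.5) and (1.6) shows that

$$\varphi(v)-\varphi(u)\le 2\sqrt{\Gamma/K_{lm}} \tag{2.1}$$

on every arc from $m$ to $l$. We may therefore add the levels $\pm(L+1)$ to (1.5), taking $a^{L+1}=b^{-L-1}=2\sqrt{\Gamma/K_{lm}}$ and $a^{-L-1}=b^{L+1}=0$. This adds at most $4p\,2^{-L-1}\Gamma\le\Gamma$ to each of the two parts of (1.6). Put

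$$A^k_{ml}(r)=a^k(e_m(r),l),\qquad B^k_{ml}(s)=\max_{k'\ge k}\,b^{k'}(e_l(s)^+,m).$$

Property (ii) is immediate. Property (i) follows from (1.5) on the arc $e_m(r)\to e_l(s)^+$. Since $\sum_{k\le k'}2^k\le2^{k'+1}$, taking the maximum at most doubles the $b$ part of the load. Hence (iii) holds with $W=2\Gamma+4\Gamma$. □

Fix a timetable, and write $h_i=t_i-t_{i-1}$ and $\omega_i=t_i^2-t_{i-1}^2$. Processor $l$ performs its iterations in order, iteration $i$ at event $e_l(i)$. That iteration produces $y_l^i\in X_l$ and the average

$$x_l^i=t_i^{-2}\sum_{j\le i}\omega_jy_l^j. \tag{2.2}$$

**Records.** A *record* is a tuple $c=(m,l,j,i,k)$, where $m,l$ are neighbors, $1\le j\le i\le N$, and $k$ is a level. It governs one estimate, used by $l$, of the term $y_m^j$ in $x_m^i$. Define

$$\begin{aligned} r_c&=\max\{r\in\{1,\dots,j\}\mid t_i-t_{r-1}>2A^k_{ml}(r)\},\\ s_c&=\min\{s\in\{i,\dots,N\}\mid t_s-t_{j-1}>2B^k_{ml}(s)\},\end{aligned} \tag{2.3}$$

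with $r_c=0$ or $s_c=N+1$ if the corresponding set is empty. By (ii), $r_c=j$ at the lowest level, $s_c=i$ at the highest level, and $s_c$ is nonincreasing in the level.

**Lemma 2.3** *If $r_c\ge1$ and $s_c\le N$, then $e_m(r_c)\prec e_l(s_c)$.*

**Proof** By (2.3), $t_{s_c}-t_{r_c-1}$ exceeds both $2A^k_{ml}(r_c)$ and $2B^k_{ml}(s_c)$. It therefore exceeds $A^k_{ml}(r_c)+B^k_{ml}(s_c)$, and (i) gives the claim. □

**Reserves and anchors.** Each processor keeps a *reserve*, consisting of a mass and a position. *Withdrawing* mass $M$ lowers the reserve's mass by $M$ and creates an *anchor* of mass $M$, fixed at the reserve's current position. *Depositing* mass $M$ at a point raises the reserve's mass by $M$ and moves it to the common center of mass. A record $c=(m,l,j,i,k)$ has up to two anchors.

- If $r_c<j$, processor $m$ withdraws a *forecast anchor* of mass $10\cdot2^{-k}K_{lm}h_jh_i$ at the end of iteration $r_c$, for use in iteration $j$. Its position is denoted $z_c$. If $r_c=j$, there is no such anchor and $z_c:=y_m^j$.
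- If $s_c>i$, processor $l$ withdraws a *correction anchor* of mass $10\cdot2^{k}K_{lm}h_jh_i$ in iteration $i$, for use in that iteration.

Forecast anchors with $r_c=0$ are withdrawn at the start, at the known position $x_m^0$. By Lemma 2.3, processor $l$ knows $z_c$ at iteration $s_c$ whenever $s_c\le N$.

**Estimates and errors.** At iteration $i$, processor $l$ forms an estimate $\hat x^i_{\bar l}$ of the other blocks. For a neighbor $m$ it uses (2.2) with each $y_m^j$ replaced by $z_c$, where $c=(m,l,j,i,k)$ has the lowest level for which $s_c=i$. For other $m$ it uses $x_m^0$, which does not affect $\nabla_lf$.

List the records $c=(m,l,j,i,k)$ with these $l,i$ and with $s_c>i$. Order them by increasing $s_c$, then by decreasing $k$, then arbitrarily. Going down the list, replace the current estimate of $y_m^j$, which is the one of level $k+1$, by $z_c$. Let $\varepsilon_c$ be the resulting change in $\omega_i\nabla_lf(x_l^i,\cdot)$. At the end all estimates of neighboring blocks are exact, so

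$$\omega_i\nabla_lf(x^i)=\omega_i\nabla_lf(x_l^i,\hat x^i_{\bar l})+\sum_c\varepsilon_c. \tag{2.4}$$

If $s_c\le N$, the ordering ensures that $l$ can compute $\varepsilon_c$ at iteration $s_c$. The remaining $\varepsilon_c$ occur only in the analysis.

**Theorem 2.4** ***Asynchronous PVD Algorithm:*** *Let problem (1.1) satisfy (1.2), and let a timetable of weight $W$ be given. Processor $l$ starts with a reserve of mass $40W$ at $x_l^0$ and withdraws its forecast anchors with $r_c=0$. Its iteration $i$ has three steps.*

**Correction:** *For each of its correction anchors with $s_c=i$, deposit the anchor's mass $M$ at $P_{X_l}(y-\varepsilon_c/M)$. Here $y$ is the solution of (2.5) in the iteration that used the anchor.*

**Parallelization:** *Withdraw the correction anchors for iteration $i$ and compute*

$$y_l^i=\arg\min_{y\in X_l}\ t_i^2\,f\!\left(\frac{t_{i-1}^2x_l^{i-1}+\omega_iy}{t_i^2},\ \hat x^i_{\bar l}\right)+\sum\frac M2\|y-z\|^2. \tag{2.5}$$

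*The sum is over its anchors of both kinds for iteration $i$, with masses $M$ and positions $z$.*

**Announcement:** *Deposit at $y_l^i$ the masses of the forecast anchors just used. Then withdraw its forecast anchors with $r_c=i$.*

**Convergence:** *The algorithm is well defined, all its points are feasible, and*

$$f(x^N)-f(\bar x)\le20\,W\|x^0-\bar x\|^2\qquad\text{for all }\bar x\in X. \tag{2.6}$$

**Proof** We first show that no reserve is overdrawn. At any moment there are indices $r$ and $s$ such that the outstanding forecast anchors of $l$ all have $r_c<r\le j$, and its outstanding correction anchors all have $i\le s<s_c$.

Fix a neighbor $m$ and a level $k$. For those forecast anchors, (2.3) gives $t_i-t_{r-1}\le2A^k_{lm}(r)$ with $r\le j\le i$. Hence the sum of $h_jh_i$ over them is at most $4A^k_{lm}(r)^2$. For those correction anchors, $t_s-t_{j-1}\le2B^k_{ml}(s)$ with $j\le i\le s$, so the corresponding sum is at most $4B^k_{ml}(s)^2$. By (iii), the outstanding mass is at most $40W$.

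Next, (2.5) always contains an anchor. For a neighbor $m$, one of $e_l(i),e_m(i)$ fails to precede the other. If $e_l(i)\not\prec e_m(i)$, then $h_i\le A^{k_+}_{lm}(i)$, and $(l,m,i,i,k_+)$ has a forecast anchor. Otherwise $h_i\le B^{k_-}_{ml}(i)$, and $(m,l,i,i,k_-)$ has a correction anchor. Thus (2.5) is strongly convex and has a unique solution. All positions and estimates are convex combinations of feasible points.

We now prove (2.6). Convexity and (2.2) give

$$t_i^2f(x^i)-t_{i-1}^2f(x^{i-1})-\omega_if(\bar x)\le\omega_i\langle\nabla f(x^i),y^i-\bar x\rangle.$$

Sum over $i$, and use (2.4) and the optimality condition for (2.5). This yields

$$f(x^N)-f(\bar x)\le\sum_{\text{anchors}}\langle\varepsilon-M(y-z),\,y-\bar x_l\rangle. \tag{2.7}$$

In each term, $l$ owns the anchor and $y$ solves the subproblem that used it. Also $\varepsilon=\varepsilon_c$ for a correction anchor and $\varepsilon=0$ for a forecast anchor. Put $z'=P_{X_l}(y-\varepsilon/M)$. Expanding squares and using nonexpansiveness of the projection bounds the term by

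$$\frac M2\left(\|z-\bar x_l\|^2-\|z'-\bar x_l\|^2\right)+\left(\frac{\|\varepsilon\|^2}{2M}-\frac M2\|y-z\|^2\right). \tag{2.8}$$

Consider the mass of a reserve times its squared distance from $\bar x_l$. This quantity stays nonnegative. It falls by $M\|z-\bar x_l\|^2$ at a withdrawal and, by convexity, rises by at most $M\|z'-\bar x_l\|^2$ at a deposit. For anchors never deposited we discard the term $-\|z'-\bar x_l\|^2$. The first parts of (2.8) therefore sum to at most $20W\|x^0-\bar x\|^2$.

It remains to show that the second parts have nonpositive sum. Fix $(m,l,j,i)$, and put $\kappa=K_{lm}h_jh_i$ and $\eta_k=\|y_m^j-z_{(m,l,j,i,k)}\|$. The forecast anchors of these records contribute exactly $-5\kappa\sum_k2^{-k}\eta_k^2$, because $\eta_k=0$ at levels without such an anchor. Since $\omega_i\omega_j\le4t_i^2h_ih_j$, condition (1.2) gives $\|\varepsilon_c\|\le4\kappa(\eta_k+\eta_{k+1})$ at level $k$. The correction anchors thus contribute at most

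$$\sum_{k<k_+}\frac{32\kappa^2(\eta_k^2+\eta_{k+1}^2)}{20\cdot2^k\kappa}\le4.8\,\kappa\sum_k2^{-k}\eta_k^2 .$$

The total is nonpositive, and (2.6) follows. □

Lemma 2.2 and Theorem 2.4 give the upper bound in Theorem 1.4. Each processor solves $N$ proximal subproblems in its own block and evaluates $O(pN^2\log p)$ partial gradients. No final synchronization is needed.

Advance knowledge of the schedule matters only for the amount of local work. Suppose only a bound on the number of events is known. At each event the processor can run the algorithm for each of the finitely many schedules that agree with that event's past. The point $x^N$ for the true schedule is then among those computed, and can be selected once the schedule is revealed at the end.

The next section shows that more elaborate subproblems gain at most a constant factor.

## 3 PVD with Arbitrary Subproblems

We may assume $\Gamma>0$. The loads are convex in $(\varphi,a,b)$, and these variables may be confined to a compact box. The minimax theorem therefore gives a probability vector $\nu$ on the nodes with $\sum_v\nu_v\operatorname{load}(v)\ge\Gamma$ for all feasible $(\varphi,a,b)$. Mixing in a little of the uniform distribution, we obtain $\nu>0$ with

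$$\sum_v\nu_v\operatorname{load}(v)\ge0.99\,\Gamma\qquad\text{for all feasible }(\varphi,a,b). \tag{3.1}$$

Introduce one coordinate $\xi_v$ per node. Let $\xi_l$ collect those of processor $l$, with squared norm $\sum_v\nu_v\xi_v^2$. For $\delta>0$ and an ordered pair $(m,l)$ of neighbors, define

$$C_{ml}=\{(y,z)\mid z_v\ge-\delta\text{ for all }v,\ \ z_v\ge y_u-2\delta\text{ for all arcs }u\to v\},$$

where $y$ is indexed by the nodes of $m$ and $z$ by those of $l$. Let $G_{ml}$ be the function that Lemma A.1 associates with $C_{ml}$ in these norms, and set

$$F(\xi)=\sum_{(m,l)}\frac{K_{lm}}2G_{ml}(\xi_m,\xi_l)+\frac\Gamma{\delta^2}\sum_{v\text{ a first event}}(\xi_v-1)^2. \tag{3.2}$$

By that lemma, $F$ is convex, continuously differentiable, and satisfies (1.2) everywhere in the weighted norms. It is nonnegative and vanishes at the vector of ones. The purpose of Lemma A.1 is to charge for all $2L+1$ levels while keeping the coupling constant independent of $L$.

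**Lemma 3.1** *For sufficiently small $\delta$, we have $F(\xi)\ge\Gamma/49$ whenever $|\xi_v|\le\delta$ at all terminal nodes.*

**Proof** If $|\xi_v-1|>\delta$ at a first event, then $F(\xi)\ge\Gamma$. Otherwise there is a clock with $|\varphi(v)-(1-\xi_v)|\le\delta$ at every node. Let $(y_k,z_k)$ be the minimizing path for $G_{ml}(\xi_m,\xi_l)$, and put

$$a^k(u,l)=|\xi_u-y_{k,u}|+2\delta,\qquad b^k(v,m)=|z_{k,v}-\xi_v|+2\delta.$$

Since $y_{k,u}-z_{k,v}\le2\delta$ on arcs, (1.5) holds. By (A.2) and the triangle inequality,

$$\Big(\sum_v\nu_v\operatorname{load}(v)\Big)^{1/2}\le\sqrt{48F(\xi)}+C\delta,$$

where $C$ depends only on $K$ and $p$. The claim follows from (3.1), because $0.99/48>1/49$. □

Fix such a $\delta$. Call a node $v$ *visible* at an event $e$ if $v\preceq e$, and *hidden* otherwise. Terminal nodes are always hidden.

**Lemma 3.2** *For each event $e$ there is a convex, continuously differentiable function $F_e\le F$ such that:*

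*(i) $F_e(\xi)=F(\xi)$ if $|\xi_v|\le\delta$ for all $v$ hidden at $e$.*

*(ii) $F_e$ does not depend on the hidden coordinates of the processor that owns $e$.*

**Proof** In the problem defining $G_{ml}$, delete each coordinate $y_u$ with $u$ hidden. Also delete each $z_v$ for which $v$ is hidden and receives no arc from a visible node of $m$. Remove the terms and constraints involving deleted coordinates, and let $F_e$ be the resulting version of (3.2). Clearly $F_e\le F$.

Under the hypothesis of (i), extend a path for the reduced problem by holding each deleted coordinate at its value in $\xi$. This costs nothing, and the bounds $z_v\ge-\delta$ hold. For an arc from a deleted $u$ we have $z_v\ge-\delta\ge\xi_u-2\delta$. Every arc from a retained $u$ has a retained head. The extended path is therefore feasible, which proves (i).

For (ii), let $e$ belong to $l$. The first event of $l$ is visible. By (1.4), so is every node of $l$ that receives an arc from a visible node. Thus all hidden coordinates of $l$ have been deleted. □

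We now conceal the coordinates along random directions. The combination of flat regions and random directions follows Woodworth and Srebro [17].

**Theorem 3.3** ***Lower bound:*** *For every distributed method there is a problem (1.1) satisfying (1.2), with each $X_l$ a Euclidean ball and a solution within distance $R$ of $x^0$, on which the expected error is at least $\Gamma R^2/50$.*

**Proof** By scaling we may take $R=1$. Let each $X_l$ be the unit ball of $\mathbb R^d$, and let $x^0=0$. Fix $49/50<\theta<\theta'<1$, and draw independent vectors $g_v\sim N(0,\theta'I/d)$, one per node. Define

$$\xi_v(x)=\frac{\langle g_v,x_l\rangle}{\sqrt{\theta\nu_v}}\quad(v\text{ a node of }l),\qquad f(x)=\theta F(\xi(x)),\qquad f_e(x)=\theta F_e(\xi(x)).$$

With probability tending to one as $d\to\infty$, the Gram matrix of each processor's vectors has its spectrum in $[\theta,1]$. In that case $f$ satisfies (1.2). The equations $\xi_v(x)=1$ then have a solution with $\|x\|^2\le\sum_v\nu_v=1$. So the problem is in the required class and has optimal value zero.

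Let $Q$ bound the total size of the method's subproblems. Consider a *modified run*, in which subproblems at each event $e$ are answered using $f_e$ instead of $f$.

Fix a node $v$ of processor $l$. Condition on the method's random choices and on all $g_u$ with $u\ne v$. The events at which $v$ is hidden are closed under taking predecessors, so they can be executed by themselves in an order compatible with $\prec$. There are two cases.

- At such an event of $l$, the answer to a given subproblem does not depend on $g_v$, by Lemma 3.2(ii). We record the inner product of $g_v$ with block $l$ of the returned point.
- At such an event of another processor, the answer depends on $g_v$ only through its inner products with a basis of $S_l$. We record these.

If $v$ is terminal, these are all the events, and we also record the inner product with block $l$ of the output.

In all, at most $Q+1$ successively chosen inner products are recorded. By Lemma A.2, the projection of $g_v$ onto the span of the recorded directions has expected squared norm at most $(Q+1)/d$. Block $l$ of each point in question lies in that span and has norm at most one.

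Apply Markov's inequality and a union bound over the nodes. With probability tending to one, every point $x$ returned at any event $e$ satisfies $|\xi_v(x)|<\delta$ for all $v$ hidden at $e$, and the output satisfies this at all terminal nodes.

Suppose this happens. By Lemma 3.2(i), $f=f_e$ near each point $x$ returned at $e$, so their values and gradients agree there. Since $f\ge f_e$ with equality at $x$, the solution set of (1.3) for $f$ contains $x$ and is contained in the solution set for $f_e$. Hence $x$ is also the solution of least norm for $f$. By induction the true run equals the modified run, and Lemma 3.1 shows that its error is at least $\theta\Gamma/49$.

Since $\theta/49>1/50$, for large $d$ the expected error, conditional on the Gram matrix bounds, is at least $\Gamma/50$. Some fixed choice of the $g_v$ satisfying those bounds has the same property. □

This completes the proof of Theorem 1.4. Questions about optimal methods now become questions about $\Gamma$.

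## 4 PVD with Particular Schedules

Give each arc between $l$ and $m$ the length $K_{lm}^{-1/2}$. Let $D$ be the length of a shortest path from a first event to a terminal node, and let $\Delta$ be the largest number of neighbors of a processor.

**Corollary 4.1** ***Sparse coupling:*** *Every schedule satisfies $1/(4D^2)\le\Gamma\le3\Delta/D^2$. Given $K$, $R$ and $\epsilon>0$, there is a self-timed version of the algorithm that uses no advance information about the schedule. It finishes with error at most $\epsilon$ on every schedule for which $480\,\Delta\Gamma R^2\le\epsilon$.*

**Proof** Summing (2.1) along a shortest path gives the lower bound. For the upper bound take $\varphi=\min\{1,\mathrm{dist}/D\}$, where dist is the distance from the first events. Let $a^k$ for $k\ge1$ and $b^k$ for $k\le0$ equal $1/(D\sqrt{K_{lm}})$, and let the others vanish. Each neighbor contributes at most $3/D^2$ to a load.

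For the self-timed version put

$$\bar K=\max_{l,m}K_{lm},\qquad\tau_{lm}=\left\lceil\sqrt{\bar K/K_{lm}}\right\rceil,\qquad N=\left\lceil R\sqrt{120\Delta\bar K/\epsilon}\right\rceil.$$

Use $t_i=i/N$ and two levels, with $A^1=B^0=\tau_{lm}/N$ and $A^0=B^1=0$. Processor $l$ performs iteration $i$ as soon as it has heard of iteration $i-\tau_{lm}$ of every neighbor $m$ with $\tau_{lm}<i$. If all processors finish, this is a timetable of weight $6\Delta\bar K/N^2$, and (2.6) gives error at most $\epsilon$.

Let $n(v)$ count the iterations done by the owner of $v$ before $v$. Suppose $v=e^+$ belongs to $l$ and $n(v)<N$. Then $l$ was held up at $e$ by some neighbor $m$. The first node $u$ of $m$ that does not precede $e$ satisfies $n(u)\le n(v)-\tau_{lm}$ and $u\to v$. Repeating this step leads back to a first event.

If some processor fails to finish, applying this to its terminal node gives $D\sqrt{\bar K}\le N-1$. Hence $\epsilon<120\Delta R^2/D^2\le480\Delta\Gamma R^2$. □

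When a processor has many neighbors, their effects add, and spectral radii replace path lengths. Let $n_{lm}$ be the largest number of events in a chain that alternates between $l$ and $m$.

**Theorem 4.2** ***Spectral bounds:*** *Every schedule satisfies*

$$\Gamma\ge\frac1{1300}\,\rho\big([K_{lm}/n_{lm}^2]\big). \tag{4.1}$$

*If some clock increases by at most $d_{lm}=d_{ml}$ on all arcs between $l$ and $m$, then*

$$\Gamma\le4\,\rho\big([K_{lm}d_{lm}^2]\big). \tag{4.2}$$

**Proof** For (4.2), let $H=[K_{lm}d_{lm}^2]$. The Perron–Frobenius theorem, applied to each connected component, gives $w>0$ with $Hw\le\rho(H)w$. For arcs from $m$ to $l$, take $(a^k,b^k)=(d_{lm},0)$ if $2^k\ge w_m/w_l$, and $(0,d_{lm})$ otherwise. Summing geometric series bounds each load of $l$ by $4\sum_mH_{lm}w_m/w_l\le4\rho(H)$.

For (4.1), let $H=[K_{lm}/n_{lm}^2]$. Take a nonnegative unit eigenvector for $\rho(H)$ and raise each entry below $p^{-1/2}$ to that value. The result $w$ has $\|w\|^2\le2$, $w^THw\ge\rho(H)$ and $w_m/w_l\le\sqrt p$.

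Take an optimal $(\varphi,a,b)$. For $0<t\le1$ let $e_l[t]$ be the first event $e$ of $l$ with $\varphi(e^+)\ge t$, and put

$$c_{lm}(t)=w_l^2\sum_k\left(2^{-k}a^k(e_l[t],m)^2+2^kb^k(e_l[t]^+,m)^2\right).$$

Then $\sum_{l,m}K_{lm}c_{lm}(t)\le4\Gamma$.

Fix neighbors $l,m$, and write $n=n_{lm}$ and $d=1/(2n+1)$. Suppose $e_m[t]\not\prec e_l[t+d]$. Then (1.5) gives $d\le a^k(e_m[t],l)+b^k(e_l[t+d]^+,m)$. Choose $2^k$ within a factor $\sqrt2$ of $w_m/w_l$. It follows that the $a$ part of $c_{ml}(t)$ and the $b$ part of $c_{lm}(t+d)$ sum to at least $w_lw_md^2/3$. The same holds with $l$ and $m$ exchanged.

For $0<t\le d$, consider the sequence

$$e_l[t],\ e_m[t+d],\ e_l[t+2d],\ \dots,\ e_l[t+2nd].$$

It consists of $n$ trips from $l$ to $m$ and back. If $q$ trips are increasing for $\prec$, they form an alternating chain of $2q+1\le n$ events. So at least $n/2$ trips contain a failed step, and distinct failed steps use distinct summands. Integrating over $t$ gives

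$$\int_0^1(c_{lm}+c_{ml})\,dt\ge\frac{nd^3w_lw_m}6\ge\frac{w_lw_m}{162\,n^2}.$$

Multiplying by $K_{lm}$ and summing over unordered pairs yields $4\Gamma\ge\rho(H)/324$. □

**Corollary 4.3** ***Sweeps and delays:*** *Suppose each processor has $N$ events.*

*(i) If every $i$th event precedes every $(i+1)$st event, then $\mathcal E\asymp\rho(K)R^2/N^2$.*

*(ii) Let $\tau_{lm}$ be symmetric positive integers satisfying the triangle inequality. If event $i$ of $m$ precedes event $j$ of $l\ne m$ exactly when $j\ge i+\tau_{lm}$, then $\mathcal E\asymp\rho([K_{lm}\min\{\tau_{lm},N\}^2])R^2/N^2$.*

**Proof** Give the $i$th node of each processor the clock value $(i-1)/N$. Take $d_{lm}=1/N$ in (i) and $d_{lm}=\min\{\tau_{lm},N\}/N$ in (ii). In both cases $n_{lm}\le2/d_{lm}$, so Theorems 4.2 and 1.4 apply. □

Part (i) covers both Jacobi rounds and Gauss–Seidel sweeps, even if the order changes from sweep to sweep. For every $K$, running the $p$ events of each sweep simultaneously therefore costs only an absolute factor in minimax error.

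The last example needs allowances $a,b$ that vary from event to event.

**Corollary 4.4** ***Moving stragglers:*** *Let $K_{lm}=1$ for $l\ne m$. Consider $N$ rounds in which each processor either has one event or is idle, and let an event precede exactly the events of later rounds. Suppose at most $q$ processors are idle in any round, where $1\le q\le p/2$. Suppose also that none is idle in $\tau$ consecutive rounds or in round $N$. Then*

$$\mathcal E=O\!\left(\frac{(p+\tau^2\sqrt{pq})R^2}{N^2}\right).$$

*If $\tau$ divides $N$, some such schedule attains this order.*

**Proof** Let $\varphi(e^+)$ be the round of $e$ divided by $N$. This clock increases by at most $\tau/N$ on any arc. On an arc from $m$ into $e^+$ it increases by more than $1/N$ only if $m$ was idle in the round before $e$. For a given $e$, this singles out at most $q$ processors.

Start with $a^k=1/N$ for $k\ge1$, $b^k=1/N$ for $k\le0$, and zero otherwise. Add $\tau/N$ to every $a^k$ with $2^k\ge\sqrt{p/q}$. At the remaining levels add $\tau/N$ to $b^k(e^+,m)$ for the processors singled out. Then (1.5) holds, and each load is

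$$O\!\left(\frac{p+\tau^2\big(p\sqrt{q/p}+q\sqrt{p/q}\big)}{N^2}\right).$$

For sharpness, let $q$ fixed processors act only in rounds divisible by $\tau$, and let the others act in every round. Then $n_{lm}\le N$ for all pairs, and $n_{lm}\le3N/\tau$ between the two groups. The spectral radius in (4.1) is at least both $(p-1)/N^2$ and $\tau^2\sqrt{q(p-q)}/(9N^2)$. □

Here every link may be slow at some time. Assigning each link its worst delay would give only $O(p\tau^2R^2/N^2)$.

## 5 Conclusion

For convex programs with block separable constraints, a single convex program determines the best error obtainable by distributing variables, up to an absolute constant, for every coupling matrix and every schedule. A primal solution of that program gives the parameters of an algorithm, and a dual solution gives a hard objective. The lower bound covers the asynchronous searches proposed in [9]. We make no claim that those searches attain it.

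The result measures the flow of information in unrestricted dimension. It does not charge for message length or for arithmetic within an event, and the constants have not been optimized. It remains open whether polynomial local work suffices to remove the factor $\Delta$ when the schedule is unknown. The corresponding questions for strongly convex and nonconvex objectives are not treated here.

## A Appendix

The construction in the first lemma is modeled on the trace method of real interpolation [3].

**Lemma A.1** ***Coupling Lemma:*** *Let $C$ be a nonempty closed convex subset of a product of two Euclidean spaces. Put $\lambda_k=2^k$ for $|k|\le L$, $\lambda_{-L-1}=0$ and $\lambda_{L+1}^{-1}=0$. Define*

$$G(y,z)=\min\ \frac12\sum_{k=-L}^L\left(\frac{\|y_k-y_{k-1}\|^2}{\lambda_k-\lambda_{k-1}}+\frac{\|z_{k+1}-z_k\|^2}{\lambda_k^{-1}-\lambda_{k+1}^{-1}}\right), \tag{A.1}$$

*where $y_{-L-1}=y$, $z_{L+1}=z$, and the minimum is over paths $(y_k,z_k)\in C$, $|k|\le L$. Then $G$ is convex, continuously differentiable and zero on $C$. Moreover, $\nabla_zG$ is $1$-Lipschitz in $y$, $\nabla_yG$ is $1$-Lipschitz in $z$, and the minimizing path satisfies*

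$$\sum_{k=-L}^L\left(2^{-k}\|y_k-y\|^2+2^k\|z_k-z\|^2\right)\le24\,G(y,z). \tag{A.2}$$

**Proof** The objective is jointly convex and is strongly convex in the path. So the minimizing path is unique and $G$ is convex. A constant path shows that $G=0$ on $C$. Freezing the minimizing path gives a smooth majorant that touches $G$ at $(y,z)$. Hence $G$ is differentiable, continuously so by convexity, and $\nabla_zG=\lambda_L(z-z_L)$.

Put $U_{-L-1}=(y,0)$ and $T_{L+1}=(0,z)$. For $|k|\le L$ put

$$U_k=(y_k,\lambda_kz_k),\qquad T_k=\frac{U_k-U_{k-1}}{\lambda_k-\lambda_{k-1}}.$$

Write $T_k=(T_k',T_k'')$. Direct calculation gives

$$\lambda_k(T_k''-z_k)=\frac{z_k-z_{k-1}}{\lambda_{k-1}^{-1}-\lambda_k^{-1}},\qquad\lambda_k(T_{k+1}''-z_k)=\frac{z_{k+1}-z_k}{\lambda_k^{-1}-\lambda_{k+1}^{-1}},$$

where the first right side is read as zero for $k=-L$. The gradient of the objective with respect to $(y_k,z_k)$ is therefore

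$$\big(T_k'-T_{k+1}',\ \lambda_k(T_k''-T_{k+1}'')\big).$$

Solve (A.1) for two values of $y$ with the same $z$, and mark differences between the two solutions by a tilde. Adding the two optimality conditions at index $k$ gives

$$\langle\tilde T_k,\tilde U_k\rangle\le\langle\tilde T_{k+1},\tilde U_k\rangle.$$

Also $\tilde T_{L+1}=0$, and

$$\langle\tilde T_k,\tilde U_{k-1}\rangle=\langle\tilde T_k,\tilde U_k\rangle-(\lambda_k-\lambda_{k-1})\|\tilde T_k\|^2.$$

Downward induction yields $\langle\tilde U_k-\tilde U_{k-1},\tilde U_k\rangle\le0$ for all $|k|\le L$, and so $\|\tilde U_k\|\le\|\tilde U_{k-1}\|$. Consequently

$$\|\lambda_L\tilde z_L\|\le\|\tilde U_L\|\le\|\tilde U_{-L-1}\|=\|\tilde y\|.$$

This is the first Lipschitz bound. It is equivalent to

$$|G(y,z)-G(y',z)-G(y,z')+G(y',z')|\le\|y-y'\|\,\|z-z'\|,$$

which is symmetric in the two arguments and so gives the second.

Finally,

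$$2^{-k/2}\|y_k-y\|\le\sum_{j\le k}2^{-(k-j)/2}\cdot2^{-j/2}\|y_j-y_{j-1}\|.$$

Since $(1-2^{-1/2})^{-2}<12$, Young's convolution inequality gives

$$\sum_k2^{-k}\|y_k-y\|^2\le12\sum_k2^{-k}\|y_k-y_{k-1}\|^2.$$

The same argument applies to the $z_k$ with the indices reversed. The two weights in the sum in (A.1) are at least $2^{-k}$ and $2^k$, which proves (A.2). □

**Lemma A.2** *Let $g\sim N(0,\sigma^2I)$. Let vectors $s_1,\dots,s_Q$ be chosen successively, each as a measurable function of the inner products of $g$ with the earlier ones. Then the projection of $g$ onto their span has expected squared norm at most $Q\sigma^2$.*

**Proof** Orthonormalize the vectors as they are chosen, discarding dependent ones. Given the earlier inner products, the component of $g$ orthogonal to the earlier vectors is Gaussian with covariance $\sigma^2I$ on that complement. Each new coordinate thus has conditional second moment $\sigma^2$. □
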